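\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,bm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\renewcommand{\theproposition}{\arabic{section}.\arabic{proposition}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\scS}{\mathscr{S}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\subP}{_{\mathrm{P}}}
\newcommand{\up}[1]{^{(#1)}}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{Weighted pseudo-inversion of leaky integrate-and-fire\\
encoding by POCS: a proof from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A leaky integrate-and-fire (LIF) encoder measures the inner-products of its input with kernel functions that are mutually orthogonal. Given finitely many such samples, possibly noisy or incomplete, Thao, Rzepka and Mi\'skowicz showed that bandlimited reconstruction by projection onto convex sets (POCS) converges to a weighted pseudo-inverse of the sampling operator applied to the data. The initial estimate can be any signal in the span of the bandlimited kernels. We give a short proof of this theorem under the same assumptions. One inequality, read off from Bessel's inequality and the Pythagorean theorem, is used twice. Applied to the least-squares residual, it shows that the pseudo-inverse solution is a fixed point. Applied to the expansion coefficients of the error, it shows that the squared errors have a finite sum. No convergence theorem, spectral decomposition or compactness argument is involved. With a density argument added, the proof extends to countably many samples of finite weighted energy, provided that a least-squares solution exists.
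\end{abstract}

\begin{IEEEkeywords}
integrate and fire, bandlimited signals, nonuniform sampling, orthogonal kernels, weighted pseudo-inverse, POCS, Landweber iteration.
\end{IEEEkeywords}

\section{Introduction}

Time encoders describe a signal by the instants at which some integral of it reaches a threshold. Since the work of Lazar and T\'oth \cite{Lazar04}, bandlimited inputs have commonly been retrieved from these instants by iterative algorithms. The method of projection onto convex sets (POCS) was applied to this task in \cite{Thao21}, and was carried over to leaky integrate-and-fire (LIF) encoding by Thao, Rzepka and Mi\'skowicz in \cite{Thao22}. The main theorem of the latter article \cite[Prop.~5.2]{Thao22} tells what this method computes from a finite set of samples. When started from zero, or from any combination of the bandlimited sampling kernels, it tends to the minimum-norm solution of a weighted least-squares problem. The samples need not determine the input, and need not be those of any bandlimited signal.

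Three lines of proof are available for this result.
\begin{enumerate}
\item In \cite{Thao21,Thao22}, the data are replaced by their projection onto the range of the sampling operator, and the iteration is shown to be unaffected. Convergence is then taken from the theorem on alternating projections \cite{Neumann50}, and the limit is identified from the structure of the solution set.
\item The iteration can be shown to be a contraction on the span of the bandlimited kernels. This is done in \cite[\S IV-A]{Thao21} by compactness of the unit sphere. The fixed point has to be identified separately, which \cite{Thao24} does from the properties of adjoints and pseudo-inverses.
\item The iteration can be recognized as that of Landweber \cite{Landweber51}, as in \cite{Thao25}. One then calls on the spectral analysis of this algorithm \cite[\S6.1]{Engl96}, or on a convergence theorem for Krasnoselskii--Mann iterations \cite[\S4.1]{Thao25}. With finitely many samples, the shortest form of this argument is to derive the normal equation, diagonalize its operator and locate the eigenvalues.
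\end{enumerate}
Each of them uses one tool for the convergence and another for the value of the limit. The contributions of this note are:
\begin{enumerate}
\item[(a)] A complete proof of the theorem in which a single elementary inequality does both jobs.
\item[(b)] Short derivations of known complements, namely the limit from an arbitrary bandlimited initial estimate, the geometric decay of the error with finitely many samples, and the convergence with infinitely many samples of finite weighted energy when a least-squares solution exists.
\end{enumerate}
The statements are not new, and the inequality has antecedents in the theory of inverse problems. What we propose is the reduction of the whole theorem to this inequality.

Section \ref{sec:setting} gives the definitions needed to state the theorem. The entire proof is in Sections \ref{subsec:energy} and \ref{subsec:limit}, and its sources are discussed in Section \ref{subsec:prior}. The complements follow in Sections \ref{sec:compl} and \ref{sec:infinite}. The main proof does not depend on them.

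\section{Sampling and reconstruction settings}\label{sec:setting}

\subsection{LIF samples}

Let $\calH$ be a real Hilbert space and $\calB$ a closed subspace of it. We write $\widetilde u$ for the orthogonal projection of $u\in\calH$ onto $\calB$. The samples of an input $x\in\calB$ are the numbers $\langle h_n,x\rangle$ for $n\in\N:=\{1,\dots,N\}$, where the kernels $h_n\in\calH$ are {\em nonzero and mutually orthogonal}. Nothing else is assumed.

In LIF encoding, $\calH$ is $L^2(\RR)$ or $L^2([0,T])$, $\calB$ consists of the bandlimited signals, and
$$h_n(t)=e^{-\alpha(t_n-t)}\,1_{[t_{n-1},t_n)}(t),$$
where $t_0<\dots<t_N$ are the starting and firing instants and $\alpha\geq0$ is the leakage. These functions live on disjoint intervals and are therefore orthogonal.

\subsection{Sampling operator and weighted pseudo-inverse}\label{subsec:pseudo}

The sampling operator $S:\calB\to\RR^N$ is
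\begin{equation}\label{S}
Su:=\big(\langle h_n,u\rangle\big)_{n\in\N}
=\big(\langle\widetilde h_n,u\rangle\big)_{n\in\N},
\end{equation}
the two expressions being equal because $h_n-\widetilde h_n\perp\calB$. We equip $\RR^N$ with the inner-product
\begin{equation}\label{inprod}
\langle\vc,\vc'\rangle\subP:=\sum_{n\in\N}\frac{c_nc'_n}{\|h_n\|^2}
\end{equation}
and its norm $\|\cdot\|\subP$. For a data vector $\btheta\in\RR^N$, we call $\btheta-Su$ the {\em residual} of $u\in\calB$. Let $\calD(\btheta)$ be the set of signals of $\calB$ whose residual is smallest in this norm. It is the inverse image under $S$ of the point of $\ran(S)$ nearest to $\btheta$, and hence a nonempty closed affine subspace. By definition, the weighted pseudo-inverse $S\subP^\dagger$ maps $\btheta$ to the unique element of $\calD(\btheta)$ of least norm.

\subsection{POCS iteration}

Define $R:\RR^N\to\calB$ and its range $\scS$ by
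\begin{equation}\label{R}
R\vc:=\sum_{n\in\N}c_n\frac{\widetilde h_n}{\|h_n\|^2},\qquad
\scS:=\mathrm{span}(\widetilde h_n)_{n\in\N}.
\end{equation}
The POCS iteration of \cite[eq.~(27)]{Thao22} is
\begin{equation}\label{iter}
u\up{k+1}=u\up{k}+R\big(\btheta-Su\up{k}\big),\qquad k\geq0.
\end{equation}
In words, one adds to $u\up{k}$ the combination of the kernels $h_n$ that makes its samples equal to $\btheta$, and bandlimits the result. We will only use the formula \eqref{iter}.

\section{Convergence to the pseudo-inverse}\label{sec:main}

\subsection{Energy inequality}\label{subsec:energy}

Any vector $\vc$ is the sample vector of a combination of the kernels $h_n$. We split the energy of this combination into its in-band and out-of-band parts.

\begin{lemma}\label{lem}
For all $\vc\in\RR^N$,
\begin{equation}\label{key}
\|R\vc\|^2\leq\|\vc\|\subP^2-\|\vc-SR\vc\|\subP^2.
\end{equation}
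\end{lemma}

\begin{IEEEproof}
Let $w:=\sum_{n\in\N}c_nh_n/\|h_n\|^2$, so that $\widetilde w=R\vc$. By orthogonality, $\|w\|=\|\vc\|\subP$ and $\langle h_n,w\rangle=c_n$. The $n$th component of $\vc-SR\vc$ is thus $\langle h_n,w-\widetilde w\rangle$. Bessel's inequality and the Pythagorean theorem give
$$\|\vc-SR\vc\|\subP^2\leq\|w-\widetilde w\|^2=\|w\|^2-\|\widetilde w\|^2,$$
which is \eqref{key}.
\end{IEEEproof}

\subsection{Limit of the iteration}\label{subsec:limit}

We can now prove the theorem of \cite{Thao22}.

\begin{proposition}\label{prop:main}
For any $\btheta\in\RR^N$ and any $u\up{0}\in\scS$, the iterates of \eqref{iter} converge in norm to $\hat x:=S\subP^\dagger\btheta$.
\end{proposition}

\begin{IEEEproof}
(i) By \eqref{S}, projecting $\hat x$ onto $\scS$ does not change its samples. As this does not increase its norm either, the projection is $\hat x$ itself. So $\hat x\in\scS$.

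(ii) Let $\vr:=\btheta-S\hat x$. The residual of $\hat x+R\vr$ is $\vr-SR\vr$, and no residual has a smaller norm than $\vr$. So \eqref{key} forces $R\vr=0$, that is, $R\btheta=RS\hat x$. By \eqref{iter}, the error $e\up{k}:=u\up{k}-\hat x$ then satisfies
\begin{equation}\label{err}
e\up{k+1}=e\up{k}-RSe\up{k}.
\end{equation}

(iii) By (i), $e\up{0}=R\vc\up{0}$ for some $\vc\up{0}\in\RR^N$. Define $\vc\up{k+1}:=\vc\up{k}-SR\vc\up{k}$. Then $e\up{k}=R\vc\up{k}$ for all $k$ by \eqref{err}, and \eqref{key} reads
$$\|e\up{k}\|^2\leq\|\vc\up{k}\|\subP^2-\|\vc\up{k+1}\|\subP^2.$$
Summing over $k$ yields
\begin{equation}\label{sum}
\sum_{k\geq0}\|u\up{k}-\hat x\|^2\leq\|\vc\up{0}\|\subP^2<\infty.
\end{equation}
Hence $u\up{k}\to\hat x$.
\end{IEEEproof}

\subsection{Relation to prior work}\label{subsec:prior}

Telescoping sums of energies are classic in the study of projections. Kakutani's proof of the alternating projection theorem, presented in \cite{Netyanun06}, is an example. The energy that is followed there is that of the iterate. Its decrease controls the difference between successive iterates, and a further argument is needed to reach the error. Likewise, the decrease of $\|e\up{k}\|^2$ in the contraction approach controls $\|Se\up{k}\|\subP^2$ (see \eqref{mirror} below), and one still has to bound $S$ from below on $\scS$. Step (iii) follows the energy of the {\em coefficients} of the error. Its decrease controls $\|e\up{k}\|^2$ directly, so the second stage disappears.

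This device is borrowed from regularization theory. There, the relation $e\up{0}\in\ran(R)$ is called a source condition, and is an extra hypothesis made to obtain convergence rates \cite{Engl96}. The closest argument that we know is that of Jin \cite{Jin24}, who derives such rates for Landweber-type methods from an auxiliary sequence in the data space. With finitely many samples the hypothesis costs nothing, as step (i) shows. When $\vc$ is a residual, \eqref{key} is the usual descent inequality of the gradient method, and this is its role in step (ii). Finally, the map $\vc\mapsto\vc-SR\vc$ appears in \cite[\S VIII]{Thao22}, where it serves to implement the iteration in discrete time.

\section{Complementary properties}\label{sec:compl}

Besides Proposition \ref{prop:main}, the analysis of POCS in \cite[\S\S V--VII]{Thao22} deals with general initial estimates, noise and contraction. We check here that these results remain within easy reach.

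\subsection{Initial estimate and sampling situations}

Let $P_\scS$ be the orthogonal projection onto $\scS$.

\begin{corollary}\label{cor}
For any $\btheta\in\RR^N$ and any $u\up{0}\in\calB$, the iterates of \eqref{iter} converge in norm to
\begin{equation}\label{limit}
u\up{\infty}=S\subP^\dagger\btheta+u\up{0}-P_\scS u\up{0}.
\end{equation}
\end{corollary}

\begin{IEEEproof}
Let $d:=u\up{0}-P_\scS u\up{0}$. Since $Sd=0$ by \eqref{S}, the signals $u\up{k}-d$ satisfy \eqref{iter}. They start in $\scS$, so they tend to $S\subP^\dagger\btheta$.
\end{IEEEproof}

When $\btheta=Sx$, the set $\calD(\btheta)$ consists of the signals of $\calB$ with the same samples as $x$. From $u\up{0}=0$, one thus obtains the consistent reconstruction of least norm. Suppose next that $\scS=\calB$, which makes $S$ injective, and that $\btheta=Sx+\bm\eta$ for some noise vector $\bm\eta$. Then $\calD(\btheta)=x+\calD(\bm\eta)$ has only one element, and $u\up{\infty}=x+S\subP^\dagger\bm\eta$ for every $u\up{0}\in\calB$. Recovery is perfect without noise. Moreover, $\calD(\bm\eta)$ depends only on the point of $\ran(S)$ nearest to $\bm\eta$, so the noise component orthogonal to $\ran(S)$ for \eqref{inprod} has no effect.

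\subsection{Contraction}

The geometric rate comes from an estimate that is standard for frame algorithms \cite{Duffin52}. It follows from \eqref{S}--\eqref{R} that
\begin{equation}\label{adj}
\langle R\vc,v\rangle=\langle\vc,Sv\rangle\subP,\qquad v\in\calB,
\end{equation}
and from \eqref{key} that $\|RSv\|\leq\|Sv\|\subP$. Expanding the square then gives, for $v\in\calB$ and $\lambda\in[0,2]$,
\begin{equation}\label{mirror}
\|v-\lambda RSv\|^2\leq\|v\|^2-\lambda(2-\lambda)\|Sv\|\subP^2.
\end{equation}

\begin{proposition}\label{prop:contract}
With $N$ finite, there exists $\gamma\in[0,1)$ such that $\|v-RSv\|\leq\gamma\|v\|$ for all $v\in\scS$. In Corollary \ref{cor}, one then has
$$\|u\up{k}-u\up{\infty}\|\leq\gamma^k\|u\up{0}-u\up{\infty}\|.$$
\end{proposition}

\begin{IEEEproof}
As $R$ maps $\RR^N$ onto $\scS$, it has a linear right inverse on $\scS$. Let $\kappa\geq1$ be a bound on its norm. Every $v\in\scS$ is then of the form $R\vc$ with $\|\vc\|\subP\leq\kappa\|v\|$. By \eqref{adj}, $\|v\|^2\leq\kappa\|v\|\,\|Sv\|\subP$, so that $\|Sv\|\subP\geq\|v\|/\kappa$. The first claim follows from \eqref{mirror} with $\lambda=1$ and $\gamma:=(1-\kappa^{-2})^{1/2}$. For the second, $u\up{k}-u\up{\infty}$ is the error of the sequence $u\up{k}-d$ of the previous proof. It therefore lies in $\scS$ and satisfies \eqref{err}.
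\end{IEEEproof}

\section{Infinite sampling and relaxation}\label{sec:infinite}

Work subsequent to \cite{Thao22} allows infinitely many samples and the relaxed iteration
\begin{equation}\label{relax}
u\up{k+1}=u\up{k}+\lambda_kR\big(\btheta-Su\up{k}\big).
\end{equation}
Its convergence is given in \cite[Thm.~3.3]{Thao24} for consistent data, and follows from \cite[Thm.~4.1]{Thao25} whenever a least-squares solution exists. The iteration may no longer be a contraction. Since Section \ref{sec:main} did not use this property, its argument adapts.

Let $\N$ now be finite or countable. We replace $\RR^N$ by the space $\ell\subP$ of sequences with $\|\vc\|\subP<\infty$, and take for $\scS$ the closed span of $(\widetilde h_n)_{n\in\N}$. Bessel's inequality gives $\|Sv\|\subP\leq\|v\|$ on $\calB$. For $\vc\in\ell\subP$, the orthogonal series $w$ in the proof of Lemma \ref{lem} converges. So $R\vc=\widetilde w$ is well defined, $\ran(R)$ is dense in $\scS$, and \eqref{key}, \eqref{adj} and \eqref{mirror} hold with the same proofs. The set $\calD(\btheta)$ may be empty. If it is not, it is a closed affine subspace and $S\subP^\dagger\btheta$ is defined as in Section \ref{subsec:pseudo}.

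\begin{proposition}\label{prop:infinite}
Let $\btheta\in\ell\subP$ be such that $\calD(\btheta)\neq\emptyset$. Let $\lambda_k\in[0,2]$ and $\mu_k:=\lambda_k(2-\lambda_k)$ satisfy $\sum_{k\geq0}\mu_k=\infty$. For any $u\up{0}\in\calB$, the iterates of \eqref{relax} converge in norm to the signal \eqref{limit}.
\end{proposition}

\begin{IEEEproof}
By the translation used for Corollary \ref{cor}, we can assume that $u\up{0}\in\scS$. The arguments of steps (i) and (ii) of Proposition \ref{prop:main} still give $\hat x:=S\subP^\dagger\btheta\in\scS$ and $R\btheta=RS\hat x$. Thus $u\up{k}-\hat x=T_ke\up{0}$, where $e\up{0}:=u\up{0}-\hat x\in\scS$, $T_0:=I$ and $T_{k+1}:=(I-\lambda_kRS)T_k$. By \eqref{mirror}, $\|T_kv\|$ is nonincreasing in $k$ for every $v\in\calB$.

Take any $\vc\up{0}=\vc\in\ell\subP$ and define $\vc\up{k+1}:=\vc\up{k}-\lambda_kSR\vc\up{k}$, so that $R\vc\up{k}=T_kR\vc$. Expanding the square with \eqref{adj} and $\|Sv\|\subP\leq\|v\|$ gives the relaxed form of \eqref{key},
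$$\mu_k\|R\vc\up{k}\|^2\leq\|\vc\up{k}\|\subP^2-\|\vc\up{k+1}\|\subP^2.$$
By monotonicity and summation,
$$\|T_kR\vc\|^2\sum_{j=0}^k\mu_j\leq\sum_{j=0}^k\mu_j\|T_jR\vc\|^2\leq\|\vc\|\subP^2,$$
so $T_kR\vc\to0$. It follows that $\limsup_k\|T_ke\up{0}\|\leq\|e\up{0}-R\vc\|$. The right side can be made arbitrarily small since $\ran(R)$ is dense in $\scS$.
\end{IEEEproof}

\section{Conclusion}

With finitely many orthogonal sampling kernels, the pseudo-inversion theorem of \cite{Thao22} comes down to the inequality \eqref{key}. It says that the map $\vc\mapsto\vc-SR\vc$ lowers the weighted energy of $\vc$ by at least $\|R\vc\|^2$. The energy of a least-squares residual cannot be lowered, so the pseudo-inverse solution is a fixed point. The coefficients of the initial error have only a finite energy to lose, so the squared errors are summable. The argument makes no distinction between exact and noisy data, or between complete and incomplete sampling.

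\end{document}
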